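# Damped conjugate gradient methods with overshooting steps: a lower bound of order κ for individual quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many conjugate gradient formulas obtain descent and global convergence by reducing the conjugate gradient parameter. We show that this can remove their advantage over gradient descent on individual problems, and not only in the worst case. We assume that the parameter is nonnegative and uniformly below the Dai–Yuan value. We also assume that every step passes the line minimizer by a fixed margin more than the overshoot inherited from the previous step, while staying uniformly below twice the exact step. Then, on any strictly convex quadratic, the error components of all sufficiently small eigenvalues decay no faster than under gradient descent with a bounded step. The constants depend only on the margins and on the share of the initial gradient near the largest eigenvalue, which must be positive. For large condition number $\kappa$, the iteration count is therefore of order $\kappa\log(1/\varepsilon)$ whenever the initial error has a component on the smallest eigenvalue. The result covers the DHS method with any constant relative overshoot in $(0,1)$, with constants polynomial in a small overshoot. It also covers nonnegative methods with sufficient descent constant above $1/2$ under suitable Armijo backtracking. We apply it to a standard test problem and to portfolio selection.

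**Mathematics Subject Classification:** 90C06, 90C30, 65K05

**Keywords:** Conjugate gradient, Inexact line search, Lower complexity bound, Portfolio selection.

## 1. INTRODUCTION

Conjugate gradient (CG) methods for the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

produce iterates

$$x_{k+1}=x_k+\alpha_kd_k \tag{2}$$

along the directions

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}, \tag{3}$$

where $g_k=\nabla f(x_k)$. With $y_{k-1}=g_k-g_{k-1}$, the Hestenes–Stiefel [11] and Dai–Yuan [5] parameters are

$$\beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}.$$

The step size is commonly required to satisfy the strong Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|, \tag{4}$$

or is found by backtracking until the first of them, the Armijo condition, holds.

The case for these methods rests on convex quadratics. With exact line searches and condition number $\kappa$, the linear CG method reduces the error by a factor $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ iterations, against $O(\kappa\log(1/\varepsilon))$ for steepest descent. Many formulas reduce to linear CG in this setting and are otherwise designed to satisfy the sufficient descent condition

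$$g_k^Td_k\le-c\|g_k\|^2,\qquad c>0. \tag{5}$$

For example, Hager and Zhang [10] proposed

$$\beta_k^{HZ}=\beta_k^{HS}-\frac{2\|y_{k-1}\|^2\,g_k^Td_{k-1}}{(d_{k-1}^Ty_{k-1})^2}.$$

They proved (5) with $c=7/8$, both for this parameter and for $\max\{\beta_k^{HZ},0\}$, whenever $d_{k-1}^Ty_{k-1}\ne0$. Dai and Wen [7] proposed

$$\beta_k^{DHS}=\frac{(1-\psi_k)\|g_k\|^2}{m|g_k^Td_{k-1}|+d_{k-1}^Ty_{k-1}},\qquad \beta_k^{DPRP}=\frac{(1-\psi_k)\|g_k\|^2}{m|g_k^Td_{k-1}|+\|g_{k-1}\|^2}, \tag{6}$$

where $m>1$ and

$$\psi_k=\frac{|g_k^Tg_{k-1}|}{\|g_k\|\,\|g_{k-1}\|}.$$

Dai and Yuan [6] established global convergence under Wolfe searches for a class containing all parameters in $[0,\beta_k^{DY}]$. Such results do not say whether the speed of linear CG survives an inexact line search.

Several negative results are known. Crowder and Wolfe [4] and Powell [15] showed that CG with a wrong initial direction may converge only linearly. Knyazev and Lashuk [13] constructed variable preconditioners that reduce CG to steepest descent. Das Gupta et al. [8] found smooth strongly convex functions on which classical CG methods do no better than gradient descent. The last two comparisons use specially constructed data.

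For steepest descent with exact steps much more is known. Akaike [1] showed that it settles into a zigzag on every convex quadratic, from essentially every starting point. Forsythe [9] studied the analogous question for restarted CG, and his conjecture was recently resolved by Colbrook et al. [3]. This theory assumes exact minimization. Relaxing the steps can make even steepest descent chaotic, and much faster in experiments [17; 18].

In this paper, we prove a lower bound of order $\kappa$ that, like Akaike's theorem, applies to each quadratic separately. It holds for a whole class of CG methods with inexact steps, even if their parameters are chosen with full knowledge of the problem. To our knowledge, no such bound was previously available for CG methods with inexact line searches. The next section describes the class.

## 2. A CLASS OF DAMPED CONJUGATE GRADIENT METHODS

Mtagulwa et al. [14] recently combined the HS and DHS parameters into a hybrid method, called MHS, with the direction

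$$d_k=-\Big(1+\beta_k\frac{g_k^Td_{k-1}}{\|g_k\|^2}\Big)g_k+\beta_kd_{k-1} \tag{7}$$

and a restart of Powell's type [16]. Their Table I contains several convex quadratics, on which MHS and DHS would coincide under exact steps and exact arithmetic. Yet the iteration counts are 807 against 3031 on Almost Perturbed Quadratic, and 500 against 3606 on Biggsb1.

Moreover, MHS never uses its DHS branch. That branch requires $|g_k^Tg_{k-1}|>\|g_k\|^2$, and in that case the method restarts. These observations suggest that the damping in (6) has a cost which global convergence theory does not see.

To describe it, put $N_k=\|g_k\|^2$ and $\rho_k=-g_k^Td_k$. For a descent method, define the *overshoot* and the *momentum ratio* by

$$\omega_k=\frac{g_{k+1}^Td_k}{\rho_k},\qquad \tau_k=\frac{\beta_k\rho_{k-1}}{\rho_k}. \tag{8}$$

We set $\beta_0=\tau_0=0$, and terms containing an index $-1$ are zero.

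On a quadratic, $\alpha_k$ is $1+\omega_k$ times the exact step, and (4) reads $\omega_k\le1-2\delta$, $|\omega_k|\le\sigma$. Steepest descent has $\tau_k=0$, and the DY method has $\tau_k=1$ for $k\ge1$. Multiplying (3) by $g_k^T$ gives

$$N_k=(1+\tau_k\omega_{k-1})\rho_k. \tag{9}$$

Thus $\tau_k$ determines $\beta_k$, and the class can be written as follows.

**Algorithm 1** Damped CG method with overshooting steps

1. Choose $\gamma\in(0,1/2]$ and $x_0$ with $g_0\neq0$. Set $k=0$ and $d_0=-g_0$.
2. Choose any $\omega_k$ with $\tau_k\omega_{k-1}+\gamma\le\omega_k\le1-\gamma$.
3. Take the step (2) for which $g_{k+1}^Td_k=\omega_k\rho_k$, and increase $k$ by one.
4. Choose any $\tau_k\in[0,1-\gamma]$ for which Step 2 is possible.
5. Compute $d_k$ from (3) with $\beta_k=\tau_kN_k/\big((1+\tau_k\omega_{k-1})\rho_{k-1}\big)$, and return to Step 2.

No formula for $\tau_k$ or $\omega_k$ is prescribed. Corollary 3.5 shows that familiar methods are instances of Algorithm 1 when their overshoots lie in suitable intervals. Since $g_{k+1}^Td_k>0$, no gradient vanishes.

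## 3. RATE OF CONVERGENCE OF THE CLASS

We work under the following assumptions.

**ASSUMPTION 3.1.** The function $f$ is quadratic with positive definite Hessian $A$, minimizer $x^*$ and minimum $f^*$. The extreme eigenvalues of $A$ are $\mu$ and $L$, and $\kappa=L/\mu$.

**ASSUMPTION 3.2.** Let $\eta=(\gamma/4)^{480}$. The projection of $g_0$ onto the eigenspaces with eigenvalues in $[(1-\eta)L,L]$ has squared norm at least $w\|g_0\|^2$, where $w>0$.

Assumption 3.2 holds with some $w>0$ for almost every $x_0$. A condition of this kind is needed, because an eigenvalue absent from $g_0$ has no effect on the iteration. We make no attempt to optimize constants.

Dividing $f$ by $L$ changes neither the iterates nor the numbers (8), so the proofs take $L=1$.

The proof has three steps. First, we show that the rescaled gradients of Algorithm 1 are also generated by a CG iteration for $I-A$, whose steps are short. Second, we show that a damped iteration with bounded steps cannot quickly remove the bottom of its spectrum. Third, we apply this twice: to $I-A$, which bounds the original steps, and then to $A$.

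We begin with a lemma showing that consecutive gradients form obtuse angles.

**LEMMA 3.1.** Let Assumption 3.1 hold with $L=1$. For Algorithm 1, put

$$\chi_k=-\frac{g_{k+1}^Tg_k}{\alpha_k},\qquad t_k=\frac1{\alpha_k}+\frac{\beta_k}{\alpha_{k-1}}.$$

Then $N_k/2\le\rho_k\le N_k$ and

$$N_k-\beta_kN_{k-1}\ge\frac\gamma2N_k, \tag{10}$$

$$\chi_k-\beta_k\chi_{k-1}=\rho_k\Big(\frac{\omega_k-\tau_k\omega_{k-1}}{\alpha_k}+\frac{\beta_k(1-\tau_k)}{\alpha_{k-1}}\Big)\ge\frac\gamma2t_kN_k. \tag{11}$$

In particular, $\chi_k\ge\gamma N_k/(2\alpha_k)>0$ and

$$N_{k+1}\le2\alpha_kN_k. \tag{12}$$

**PROOF.** The bounds on $\rho_k$ follow from (9). Inequality (10) is trivial for $k=0$. For $k\ge1$, (8) and (9) give

$$N_k-\beta_kN_{k-1}=\rho_k\big(1-\tau_k+\tau_k(\omega_{k-1}-\tau_{k-1}\omega_{k-2})\big)\ge\gamma\rho_k,$$

which proves it.

For any symmetric matrix $M$, relation (3) implies

$$d_k^TMd_k=-g_k^TMd_k-\beta_kg_k^TMd_{k-1}+\beta_k^2d_{k-1}^TMd_{k-1}. \tag{13}$$

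Since $Ad_k=(g_{k+1}-g_k)/\alpha_k$, we have

$$d_k^TAd_k=\frac{(1+\omega_k)\rho_k}{\alpha_k},\qquad -g_k^TAd_k=\chi_k+\frac{N_k}{\alpha_k},\qquad g_k^TAd_{k-1}=\chi_{k-1}+\frac{N_k}{\alpha_{k-1}}.$$

Substitution in (13) yields

$$\chi_k-\beta_k\chi_{k-1}=\frac{(1+\omega_k)\rho_k-N_k}{\alpha_k}+\frac{\beta_k}{\alpha_{k-1}}\big(N_k-\tau_k(1+\omega_{k-1})\rho_k\big).$$

By (9), this is the identity in (11). The inequality in (11) follows from Steps 2 and 4, and the bound on $\chi_k$ follows by induction.

Finally, $g_{k+1}^Tg_k<0$ and $A\preceq I$ give

$$N_{k+1}\le\|g_{k+1}-g_k\|^2\le\alpha_k^2d_k^TAd_k\le2\alpha_kN_k.\qquad\square$$

Next we pass to $I-A$. Renormalizing residuals to obtain an iteration for a shifted matrix is a standard device in Krylov methods [12]. What matters here is that the shift turns overshooting steps into undershooting steps of bounded length.

**LEMMA 3.2.** Under the hypotheses of Lemma 3.1, $\alpha_k\ge1$ for all $k$. Moreover, there are sequences satisfying

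$$\hat g_0=g_0,\qquad \hat d_k=-\hat g_k+\hat\beta_k\hat d_{k-1},\qquad \hat g_{k+1}=\hat g_k+\hat\alpha_k(I-A)\hat d_k$$

with the following properties, where $\hat N_k=\|\hat g_k\|^2>0$ and $\hat\rho_k=-\hat g_k^T\hat d_k$:

$$1\le\hat\alpha_k\le\frac3\gamma,\qquad \hat\beta_k\ge0,\qquad \hat\beta_k\hat N_{k-1}\le\Big(1-\frac\gamma2\Big)\hat N_k, \tag{14}$$

$$\hat\alpha_k\hat d_k^T(I-A)\hat d_k\le\hat N_k\le\hat\rho_k\le\frac2\gamma\hat N_k, \tag{15}$$

$$\alpha_k\le\frac{18}{\gamma^2}\,\frac{\hat N_k}{\hat N_{k+1}}, \tag{16}$$

$$\prod_{j=i+1}^k\hat\beta_j\le6\gamma^{-3/2}\frac{\|\hat g_k\|}{\|\hat g_{i+1}\|}\qquad(0\le i<k). \tag{17}$$

**PROOF.** Let $u_k=(-1)^kg_k$. Multiplying (3) by $A$ gives

$$Au_k=\frac{u_{k+1}}{\alpha_k}+t_ku_k+\frac{\beta_k}{\alpha_{k-1}}u_{k-1}. \tag{18}$$

Define $R_0,R_1,\dots$ successively by

$$1=\frac{R_k}{\alpha_k}+t_k+\frac{\beta_k}{\alpha_{k-1}R_{k-1}}. \tag{19}$$

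We prove by induction that these numbers are positive. Suppose that $R_0,\dots,R_{k-1}>0$. For $j\le k$ put

$$H_j=\prod_{i<j}R_i,\qquad \hat g_j=\frac{u_j}{H_j},\qquad \hat\beta_j=\frac{\beta_j}{R_{j-1}^2},\qquad z_j=\frac{u_{j+1}-R_ju_j}{\alpha_jH_j},$$

and define $\hat d_j$ as in the statement. Equations (18) and (19) give $(I-A)\hat g_j=-z_j+\hat\beta_jz_{j-1}$. Hence $(I-A)\hat d_j=z_j$.

Set

$$Q_j=\hat d_j^T(I-A)\hat d_j\ge0,\qquad U_j=\frac{R_j}{\alpha_j}\hat N_j-Q_j.$$

We include $U_{k-1}\ge0$ in the induction hypothesis. From $u_{j+1}^Tu_j=\alpha_j\chi_j$ we obtain

$$\hat g_k^Tz_k=\frac1{H_k^2}\Big(\chi_k-\frac{R_kN_k}{\alpha_k}\Big),\qquad \hat\beta_k\hat g_k^Tz_{k-1}=\frac{\beta_k}{H_k^2}\Big(\frac{N_k}{\alpha_{k-1}R_{k-1}}-\chi_{k-1}\Big).$$

Identity (13), applied to the new vectors with $M=I-A$, becomes

$$U_k=\hat\beta_k^2U_{k-1}+\frac1{H_k^2}\Big(\chi_k-\beta_k\chi_{k-1}+\frac{\beta_k(N_k-\beta_kN_{k-1})}{\alpha_{k-1}R_{k-1}}\Big).$$

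By (10), (11) and (19),

$$\frac{R_k}{\alpha_k}\hat N_k\ \ge\ U_k\ \ge\ \hat\beta_k^2U_{k-1}+\frac\gamma2\Big(1-\frac{R_k}{\alpha_k}\Big)\hat N_k. \tag{20}$$

Equation (19) also gives $1-R_k/\alpha_k\ge1/\alpha_k$. Therefore

$$U_k\ge\frac{\gamma\hat N_k}{2\alpha_k}>0,\qquad \frac\gamma3\le\frac{\gamma}{2+\gamma}\le\frac{R_k}{\alpha_k}<1. \tag{21}$$

This completes the induction, and (19) now implies $\alpha_k\ge1$.

Let $\hat\alpha_k=\alpha_k/R_k$. Then $\hat\alpha_kz_k=\hat g_{k+1}-\hat g_k$, which is the required recurrence. Property (14) follows from (10) and (21).

Since $U_k\ge0$, we have $0\le\hat\alpha_kQ_k\le\hat N_k$. The rest of (15) follows by induction from $\hat\rho_0=\hat N_0$, (14) and

$$\hat\rho_{k+1}=\hat N_{k+1}+\hat\beta_{k+1}(\hat\rho_k-\hat\alpha_kQ_k).$$

By (12) and (21),

$$\frac{\hat N_{k+1}}{\hat N_k}=\frac{N_{k+1}}{R_k^2N_k}\le\frac{18}{\gamma^2\alpha_k},$$

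which is (16). Together with (21), this gives $U_i\ge\gamma^3\hat N_{i+1}/36$. Finally, (20) gives

$$\hat N_k\ge U_k\ge(\hat\beta_{i+1}\cdots\hat\beta_k)^2U_i,$$

and (17) follows. $\square$

The next lemma concerns a general iteration

$$g_{k+1}=g_k+\alpha_kMd_k,\qquad d_k=-g_k+\beta_kd_{k-1},\qquad\beta_0=0, \tag{22}$$

where $M$ is symmetric and $0\preceq M\preceq I$. We keep the notation $N_k$ and $\rho_k$. We can write $g_k=P_k(M)g_0$ and $d_k=-D_k(M)g_0$, where

$$P_0=1,\qquad D_k=P_k+\beta_kD_{k-1},\qquad P_{k+1}(\lambda)=P_k(\lambda)-\alpha_k\lambda D_k(\lambda).$$

Bounded step sizes alone do not make such an iteration slow, because a growing gradient can produce very long directions. We measure this growth by

$$X_k=\max_{j\le k}\frac{\|g_k\|}{\|g_j\|}\ge1.$$

**LEMMA 3.3.** Let $K\ge4$, $0<\nu\le1$ and $s=K^{-40/\nu^2}$. Suppose that (22) satisfies, for all $0\le i\le k$,

- (a) $g_k\ne0$, $1\le\alpha_k\le K$ and $\beta_k\ge0$;
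- (b) $N_k/K\le\rho_k\le KN_k$ and $\alpha_kd_k^TMd_k\le(2-1/K)\rho_k$;
- (c) $\prod_{j=i+1}^k\beta_j\le K(1-1/K)^{k-i}X_k^{2-\nu}$.

Then the following statements hold for every $k$.

(i) For $0\le\lambda\le s$, we have $P_k(\lambda)>0$ and

$$1-\frac{\lambda}{2Ks}\le\frac{P_{k+1}(\lambda)}{P_k(\lambda)}\le1-\lambda.$$

(ii) If the eigenvalues of $M$ in $[0,s^3]$ carry at least the fraction $w>0$ of $\|g_0\|^2$, then $N_{k+1}\ge s^3wN_k$.

**PROOF.** By (a) and (b), $\|g_{k+1}-g_k\|^2\le\alpha_k^2d_k^TMd_k\le2K^2N_k$. Hence

$$\|g_{k+1}\|\le K^2\|g_k\|. \tag{23}$$

Let the superscripts $-$ and $+$ denote the spectral projections for $[0,s]$ and $(s,1]$. Put

$$\ell_k=\|g_k^-\|,\qquad S_k=-(g_k^-)^Td_k^-,\qquad E_k=(g_k^+)^TM^{-1}g_k^+,$$

where the inverse is taken on the second subspace. Then $sE_k\le N_k\le\ell_k^2+E_k$. Also, by (b),

$$E_{k+1}-E_k\le2\alpha_k(S_k-\rho_k)+\alpha_k^2d_k^TMd_k\le\alpha_k\Big(2S_k-\frac{N_k}{K^2}\Big). \tag{24}$$

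*Proof of (i).* Assume the ratio bounds for all indices smaller than $k$. On $[0,s]$ we then have

$$0<P_j\le P_i\le\Big(1-\frac1{2K}\Big)^{-(j-i)}P_j\qquad(i\le j\le k).$$

Now $D_j=\sum_{i\le j}\beta_{i+1}\cdots\beta_jP_i$ and $1-1/K\le(1-1/(2K))^2$. Thus (c) gives

$$P_j\le D_j\le2K^2X_j^{2-\nu}P_j\quad\text{on }[0,s],\qquad j\le k. \tag{25}$$

The numbers $\ell_0,\dots,\ell_k$ are nonincreasing, so

$$\ell_j\le\min_{i\le j}\|g_i\|=\|g_j\|/X_j.$$

Consequently $S_j\le2K^2X_j^{-\nu}N_j$. By (24), for $j\le k$,

$$E_{j+1}\le E_j\qquad\text{whenever }X_j\ge K^{5/\nu}. \tag{26}$$

We claim that

$$X_k^2\le2K^{14/\nu}/s. \tag{27}$$

This is clear if $X_k<K^{5/\nu}$. Otherwise let $j<k$ be the last index with $X_j<K^{5/\nu}$. Such an index exists because $X_0=1$. None of the indices $j+1,\dots,k$ produces a new minimum of the gradient norm. Hence $G=\min_{i\le k}\|g_i\|$ equals $\|g_j\|/X_j$. By (26) and (23),

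$$E_k\le E_{j+1}\le\frac{N_{j+1}}s\le\frac{K^4X_j^2G^2}{s}\le\frac{K^{14/\nu}G^2}s.$$

Since $N_k\le\ell_k^2+E_k\le G^2+E_k$, the claim follows.

Combining (25) and (27), we find on $[0,s]$ that

$$1\le\frac{\alpha_kD_k}{P_k}\le\frac{4K^3K^{14/\nu}s^{\nu/2}}s=\frac{4K^{3-6/\nu}}s\le\frac1{2Ks}. \tag{28}$$

This gives the ratio bounds at index $k$ and proves (i).

*Proof of (ii).* We have

$$\frac{P_{k+1}}{P_k}=1-\alpha_k\lambda\frac{D_k}{P_k},\qquad \frac{D_{k+1}}{P_{k+1}}=1+\beta_{k+1}\frac{D_k}{P_k}\frac{P_k}{P_{k+1}}.$$

By induction, $D_k/P_k$ is nondecreasing on $[0,s]$, and $P_k$ is positive and nonincreasing there.

Let $h_k$ be the norm of the projection of $g_k$ for the interval $[0,s^3]$. Then

$$h_k^2\ge P_k(s^3)^2wN_0,\qquad \ell_k^2-h_k^2\le P_k(s^3)^2(1-w)N_0.$$

These inequalities and (i) give

$$\ell_k^2\le h_k^2/w,\qquad h_{k+1}^2\ge(1-s^2)h_k^2. \tag{29}$$

We show by induction that $E_k\le2K^6h_k^2/(s^2w)$. For $k=0$ this follows from $E_0\le N_0/s$. For the induction step there are two cases.

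*Case 1.* Suppose that $\ell_k^2\le sN_k/K^2$. By (28), $S_k\le\ell_k^2/(2Ks)\le N_k/(2K^3)$. Hence (24) gives

$$E_{k+1}\le E_k-\frac{N_k}{2K^2}\le\Big(1-\frac s{2K^2}\Big)E_k\le(1-s^2)E_k.$$

By (29), the ratio $E_k/h_k^2$ does not increase.

*Case 2.* Suppose that $\ell_k^2>sN_k/K^2$. By (23) and (29),

$$E_{k+1}\le\frac{K^4N_k}s\le\frac{K^6h_k^2}{s^2w}\le\frac{2K^6h_{k+1}^2}{s^2w}.$$

The bound on $E_k$ therefore holds for all $k$. It follows that

$$N_k\le\ell_k^2+E_k\le\frac{3K^6h_k^2}{s^2w}\le\frac{6K^6h_{k+1}^2}{s^2w}\le\frac{N_{k+1}}{s^3w}.\qquad\square$$

We can now prove the main result.

**THEOREM 3.4.** For every $\gamma\in(0,1/2]$ and $w\in(0,1]$ there is a number $s=s(\gamma,w)>0$ such that every run of Algorithm 1 under Assumptions 3.1 and 3.2 has the following properties.

(i) The step sizes satisfy $1/L\le\alpha_k\le K_0/L$, where $K_0=18/(\gamma^2\eta w)$.

(ii) If $u$ is an eigenvector of $A$ with eigenvalue $\lambda\le sL$, then, for all $k$,

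$$e^{-k\lambda/(sL)}\,|u^T(x_0-x^*)|\ \le\ |u^T(x_k-x^*)|\ \le\ e^{-k\lambda/L}\,|u^T(x_0-x^*)|.$$

(iii) Let $\kappa\ge1/s$, and let the eigenspace of $\mu$ carry at least the fraction $v>0$ of $f(x_0)-f^*$. For $0<\varepsilon<1$, the first index $k_\varepsilon$ at which $f(x_k)-f^*\le\varepsilon(f(x_0)-f^*)$ satisfies

$$\frac{s\kappa}2\ln\frac v\varepsilon\ \le\ k_\varepsilon\ \le\ \Big\lceil\frac{2\kappa}\gamma\ln\frac1\varepsilon\Big\rceil.$$

For runs that also satisfy

$$\tau_k\le1-\psi_k\qquad(k\ge1), \tag{30}$$

one can take $s=(\gamma w)^C$, where $C$ is an absolute constant.

**PROOF.** Take $L=1$. We first apply Lemma 3.3 to the iteration of Lemma 3.2, with $M=I-A$, $K=4/\gamma$ and $\nu=1/2$. Conditions (a) and (b) follow from (14) and (15).

By (14) and (17), the product $\hat\beta_{i+1}\cdots\hat\beta_k$ is at most each of

$$(1-\gamma/2)^{k-i}\hat X_k^2\qquad\text{and}\qquad6\gamma^{-3/2}\hat X_k,$$

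where $\hat X_k$ is formed from the $\hat g_j$. The geometric mean of these bounds gives (c).

For these values of $K$ and $\nu$, the number $s^3$ in Lemma 3.3 equals $\eta$. Assumption 3.2 and Lemma 3.3(ii) give $\hat N_{k+1}\ge\eta w\hat N_k$. By (16), $\alpha_k\le K_0$. Since Lemma 3.2 also gives $\alpha_k\ge1$, statement (i) follows.

We next apply Lemma 3.3 to the original iteration, with $M=A$. Conditions (a) and (b) hold for every $K\ge K_0$, by (i), Lemma 3.1 and $\omega_k\le1-\gamma$. To verify (c), take $\nu=\gamma/(2\ln(2K_0))$. By (12),

$$\big(\|g_k\|/\|g_i\|\big)^\nu\le(2K_0)^{\nu(k-i)/2}=e^{\gamma(k-i)/4}.$$

Hence (10) gives

$$\prod_{j=i+1}^k\beta_j\le\Big(1-\frac\gamma2\Big)^{k-i}\frac{N_k}{N_i}\le e^{-\gamma(k-i)/4}X_k^{2-\nu}.$$

As $e^{-\gamma/4}\le1-\gamma/8\le1-1/K_0$, condition (c) holds with $K=K_0$.

Let $s$ be the number supplied by Lemma 3.3. Statement (ii) follows from $x_k-x^*=P_k(A)(x_0-x^*)$, Lemma 3.3(i), and the inequality $1-t/2\ge e^{-t}$ on $[0,1]$.

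Applying (ii) to $\mu$ gives

$$f(x_k)-f^*\ge v\,e^{-2k/(s\kappa)}\,(f(x_0)-f^*), \tag{31}$$

and hence the lower bound in (iii). The upper bound follows from

$$f(x_k)-f(x_{k+1})=\tfrac12(1-\omega_k)\alpha_k\rho_k\ge\frac\gamma4N_k\ge\frac{\gamma}{2\kappa}(f(x_k)-f^*).$$

Finally, suppose that (30) holds, and let $r_k=\|g_k\|/\|g_{k-1}\|$. Since $\psi_k=\alpha_{k-1}\chi_{k-1}/(\|g_k\|\|g_{k-1}\|)$, identity (11) gives

$$\chi_k\ge\beta_k\Big(\chi_{k-1}+\frac{\psi_kN_k}{2\alpha_{k-1}}\Big)=\beta_k\chi_{k-1}\Big(1+\frac{r_k}2\Big)\ge\sqrt{2r_k}\,\beta_k\chi_{k-1}.$$

We also have $\chi_i\ge\gamma N_i/(2K_0)$, and (12) with $\alpha_k\ge1$ gives $\chi_k\le\sqrt2N_k$. Therefore

$$\prod_{j=i+1}^k\beta_j\le2^{-(k-i)/2}\Big(\frac{\|g_i\|}{\|g_k\|}\Big)^{1/2}\frac{\chi_k}{\chi_i}\le\frac{3K_0}\gamma\,2^{-(k-i)/2}X_k^{3/2}.$$

So (c) holds with $K=3K_0/\gamma$ and $\nu=1/2$. The resulting $s=(3K_0/\gamma)^{-160}$ is at least $(\gamma w)^C$ for an absolute constant $C$, because $\gamma\le1/2$. Decreasing $s$ preserves (ii) and (iii), which completes the proof. $\square$

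The following corollary identifies some of the methods covered.

**COROLLARY 3.5.** Let Assumption 3.1 hold, and suppose that the line search gives $0<a\le\omega_k\le b<1$ for all $k$. Each method below generates the iterates of a run of Algorithm 1, with $\gamma$ depending only on $a$, $b$ and the constant $c$, $\theta$ or $m$ that appears. Theorem 3.4 therefore applies under Assumption 3.2.

1. Any method (3) with $\beta_k\ge0$ that satisfies (5), if $a>1/c-1$.
2. Any method (3) with $0\le\beta_k\le\theta\beta_k^{DY}$, if $a>\theta b$.
3. The DHS method, if $1/a-1/b<m$.
4. The DPRP method, if $1/a-1/b<m-1$.
5. Any method (7) with $0\le\beta_k\le\beta_k^{DY}$, if $1/a-1/b<1$.

In cases 3 and 4, condition (30) also holds.

**PROOF.** It suffices to find $q<a$ such that $0\le\tau_k\omega_{k-1}\le q$ for all $k$. Then $\tau_k\le q/a\le1-(a-q)$, and we may take

$$\gamma=\min\{1/2,\ 1-b,\ a-q\}.$$

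In case 1, relation (9) gives $q=1/c-1$.

For cases 2–4, write $\beta_k=\theta_k\beta_k^{DY}$ and $\omega=\omega_{k-1}$, and note that $d_{k-1}^Ty_{k-1}=(1+\omega)\rho_{k-1}$. If $0\le\theta_k\le1$, then

$$\rho_k=\Big(1-\frac{\theta_k\omega}{1+\omega}\Big)N_k\in(0,N_k],\qquad \tau_k=\frac{\theta_k}{1+(1-\theta_k)\omega}\le\theta_k.$$

This gives $q=\theta b$ in case 2.

In cases 3 and 4, formula (6) and $\rho_{k-1}\le N_{k-1}$ give

$$0\le\theta_k\le(1-\psi_k)\frac{1+\omega}{1+(m'+1)\omega},$$

with $m'=m$ for DHS and $m'=m-1$ for DPRP. Thus (30) holds and $\tau_k\le1/(1+m'\omega)$. We may therefore take $q=b/(1+m'b)<a$.

In case 5, divide each $d_k$ by the coefficient of $-g_k$ in (7), which is positive. This produces directions of the form (3) without changing the iterates or the overshoots. Since (7) has $\rho_k=N_k$, the new momentum ratio is $\beta_kN_{k-1}/N_k\le1/(1+\omega)$. Hence we may take $q=b/(1+b)<a$. $\square$

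Cases 3–5 include every constant overshoot in $(0,1)$, and so does case 2 for every $\theta<1$. For DHS with constant overshoot $\omega\le1/2$, one can take $\gamma=\omega^2/2$. The constant $s$ is then polynomial in $\omega$ and $w$.

Backtracking produces such overshoots without any special design. On a quadratic, with $\delta<1/2$, the largest step of the form $\bar\alpha r^j$, $j\in\mathbb Z$, $0<r<1$, that satisfies the Armijo condition has

$$2r(1-\delta)-1<\omega_k\le1-2\delta.$$

When Corollary 3.5 and Assumption 3.2 apply, Theorem 3.4(i) bounds this step by $K_0/L$. It is therefore the step returned by ordinary backtracking from any $\bar\alpha\ge K_0/L$.

In particular, every method (3) with $\beta_k\ge0$ and $c>1/2$ in (5) is covered as soon as $2cr(1-\delta)>1$. With $\delta=0.01$, this includes $\max\{\beta_k^{HZ},0\}$ for $r\ge0.6$. With the same $\delta$, case 3 includes DHS with $m=1.5$ for $r\ge0.8$.

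Neither the sign of the step error nor the damping can simply be omitted from the hypotheses. Let $A=\operatorname{diag}(1,\kappa)$ with $\kappa$ large, and fix $\omega\in(0,1)$.

- *Undershooting.* Take $\beta_k=0$ and $\omega_k=-\omega$, and choose $g_0$ with Rayleigh quotient $(1-\omega)\kappa$. Then $w$ is close to $1-\omega$. The first step has size $1/\kappa$ and removes the second coordinate of the error. Each later step multiplies the error by $\omega$.
- *No damping.* Take $\omega_0=\omega_1=\omega$ and $\beta_1=\beta_1^{HS}$, with $g_0$ not an eigenvector. Then $\beta_1>0$ and $\rho_1=(N_1-\omega^2N_0)/(1+\omega)>0$. The two directions are conjugate, so $x_2-x^*=-\omega(x_0-x^*)$ for every $\kappa$.

The lower bound also holds near the minimizer of a nonquadratic function, over any fixed number of iterations.

**COROLLARY 3.6.** Let $f$ be strongly convex and twice continuously differentiable, with minimizer $x^*$. Suppose that its quadratic Taylor model at $x^*$, with starting point $x^*+e$, satisfies Assumption 3.2 and the hypotheses of Theorem 3.4(iii). For each $t>0$, take any run $\{x_k^t\}$ of Algorithm 1 on $f$ from $x^*+te$. Then, for every $k$,

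$$\liminf_{t\to0}\frac{f(x_k^t)-f^*}{f(x_0^t)-f^*}\ge v\,e^{-2k/(s\kappa)}.$$

**PROOF.** The functions $y\mapsto t^{-2}(f(x^*+ty)-f^*)$ have a common strong convexity constant. They converge, with their gradients and uniformly on bounded sets, to $\frac12y^T\nabla^2f(x^*)y$.

Choose a sequence of values of $t$ attaining the lower limit. Pass to a subsequence along which every $\tau_j$ and $\omega_j$ converges. The limits satisfy Steps 2 and 4, so they define a run on the quadratic model, whose gradients are nonzero.

By induction, the rescaled iterates and directions converge to those of this run. Indeed, Step 5 is continuous there, and strong convexity makes the solution of Step 3 bounded and unique. The conclusion follows from (31). $\square$

## 4. CONSEQUENCES FOR TEST PROBLEMS

In this section, we apply Theorem 3.4 to problems that were not designed to be difficult. The statements are deductions from the theorem, not numerical experiments.

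Consider the problem Quadratic QF1 of [2], which is used in [14]:

$$f(x)=\frac12\sum_{i=1}^ni\,x_i^2-x_n,\qquad x_0=(1,\dots,1)^T.$$

Here $\kappa=L=n$ and $g_0=(1,2,\dots,n-1,n-1)^T$. The entries of $g_0$ are nondecreasing, and at least $\eta n$ eigenvalues lie in $[(1-\eta)n,n]$. Assumption 3.2 therefore holds with $w=\eta$ in every dimension.

For $n\ge1/s$, Theorem 3.4(ii) applied to the first coordinate gives $\|g_k\|\ge e^{-k/(sn)}$. Table I compares the resulting counts with the classical bound for linear CG.

**Table I.** Iterations of DHS needed for $\|g_k\|\le\varepsilon\le1/2$ on Quadratic QF1. Here $C'$ is an absolute constant.

| Line search | Number of iterations |
|---|---|
| Exact | $O(\sqrt n\,\ln(n/\varepsilon))$ |
| Constant overshoot $\omega\le1/2$, with $n\ge\omega^{-C'}$ | at least $\omega^{C'}n\ln(1/\varepsilon)$ |
| Any overshoots in $[0.09,0.1]$, with $m=1.5$ and $n$ large | $\Omega(n\ln(1/\varepsilon))$ |

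The steps in the last row satisfy (4) with $\delta=0.01$ and $\sigma=0.1$, the values used in [14]. The second row shows that the square-root dependence on $n$ is lost even when the overshoot tends to zero as a sufficiently small power of $1/n$.

These are statements about growth rates. Our constants are far too crude to predict the counts in [14], and we do not claim that the line search used there always overshoots. We prove no lower bound for MHS itself, whose parameter can exceed $\beta_k^{DY}$.

### 4.1. Application in Portfolio Selection

The minimum-variance problem asks for weights $x_1,\dots,x_n$, summing to one, that minimize the risk $x^TVx$. Following [14], we eliminate the last weight. If $V$ is positive definite, the reduced problem satisfies Assumption 3.1.

The slowdown already appears for $n\ge3$ uncorrelated assets of unit variance. In this case

$$f(x_1,\dots,x_{n-1})=\sum_{i<n}x_i^2+\Big(1-\sum_{i<n}x_i\Big)^2,\qquad A=2(I+\mathbf 1\mathbf 1^T).$$

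The only eigenvalues of $A$ are $2$ and $2n$. Thus $\kappa=n$, and DHS with exact steps finds the optimal portfolio in at most two iterations.

Start with half of the capital in the first asset and half in the last. Then $g_0=(0,-1,\dots,-1)^T$, whose share on the eigenvector $\mathbf 1$ is $(n-2)/(n-1)\ge1/2$. The initial excess risk is $1/2-1/n$. Of this, the amount $(n-2)/(4(n-1))\ge1/8$ lies in the eigenspace of the eigenvalue $2$. We may therefore take $w=1/2$ and $v=1/4$.

Hence, with $s=s(\gamma,1/2)$ and $n\ge1/s$, every run of Algorithm 1 satisfies

$$\frac{sn}2\ln\frac1{4\varepsilon}\le k_\varepsilon\le\Big\lceil\frac{2n}\gamma\ln\frac1\varepsilon\Big\rceil.$$

For $\varepsilon\le1/8$, any fixed overshoot in $(0,1)$ thus changes the iteration count of DHS from two to $\Theta(n\log(1/\varepsilon))$.

## 5. CONCLUSION

We have shown that uniformly damped, nonnegative CG parameters combined with sufficiently overshooting steps give only the convergence rate of gradient descent on ill-conditioned quadratics. This holds for each such quadratic, with constants determined by the margins and the initial spectral weights. No choice of the parameters within the class avoids it. The class includes the DHS and DPRP methods with constant overshoot, and nonnegative methods with sufficient descent constant above $1/2$ under suitable backtracking.

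Line search errors of varying sign, and overshoots that violate Step 2 of Algorithm 1, are not covered. The sharp dependence of the constants on the overshoot also remains open.
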